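# Spider Solitaire is NP-Hard, and NP-Complete with a Move Limit

Claude

*Autonomous unpublished manuscript*

## Spider Solitaire

This paper gives a short proof that generalized Spider Solitaire is NP-hard. The closest earlier work is that of Stern [1], who states that the game is NP-complete and adapts Helmert's proof for FreeCell [2]. For Stern's game, with two copies of four suits and values 1 to n, we prove the following.

1. Deciding whether the game can be won is NP-hard, for every fixed deck height.
2. Deciding whether it can be won within a move limit written in unary is NP-complete. This remains true when the limit is 9n, or the bound 64n² − 72n + 8 used in [1].
3. For every even n ≥ 6, some winnable game with five piles and no deck requires at least $2^{n/2-3}$ moves.

**This falls short of Stern's statement in one respect: membership in NP is not proved for the game without a move limit.** The membership argument in [1] rests on the claim that every winnable game can be won in polynomially many moves, and result 3 shows that this claim is false. A certificate other than a list of moves might still exist, but I know of no valid proof that one does. The hardness half of the theorem is proved at full strength, and results 1 and 2 do not depend on result 3.

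The reduction in [1] uses a literal selection mechanism, six piles per clause, and card values computed from cumulative occurrence counts. Ours has no selection mechanism. A clause is two one-card piles, an occurrence of a literal is one card, and the suits play no part.

We keep the big pile and the foundation pile from [1]. A sorted stack of leftover cards behind a lock, and a separate range of values for each gadget, also appear in the Klondike reduction of Hoogeboom, Kosters, van Rijn and Vis [3]. Giving a clause room for only two of its three literals is a standard device, as in the reduction to Vertex Cover in [4].

Call a nonempty group of adjacent cards in a pile a **run** if they share a suit and their values fall by one at each step toward the top. The rules are these:

- A run at the top of a pile may be moved to an empty pile, or onto a top card whose value is one more than the highest value in the run.
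- The player may deal from the deck, placing one card on each pile from left to right while cards last.
- A run containing all n values is removed at once.
- The game is won when no cards remain.

All cards, including those in the deck, are known to the player.

## Spider Solitaire task

A **task** has a **suit length** n, a **tableau width** w and a **deck height** d. Its 8n cards form eight **sets**, two of each suit, each containing the values 1, …, n. The task places d cards in an ordered deck and distributes the rest among w piles. As in [1], piles may differ in size and may be empty.

## Spider Solitaire Domain

A **state** records the piles and the deck. An **action** is a move or a deal, followed by any removal it causes. A **winning plan** is a sequence of actions that leaves no cards.

*Spider Solitaire* asks whether a given task has a winning plan. *Bounded Spider Solitaire* asks whether it has one with at most L actions, where L is given in unary.

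## Proof: Bounded Spider Solitaire is in NP

Guess at most L actions and play them. Each can be checked and carried out in time polynomial in the size of the task. ∎

## Proof: Spider Solitaire is NP-Hard

We reduce from 3SAT with three distinct variables in each clause, which is NP-complete [4]. Call the variables and clauses **items**, and number them together from 1 to N, so that N ≥ 4. Given d ≥ 0, put

$$n = 3N+d+1, \qquad w = 2N+2.$$

Number the sets from 1 to 8. The **clearing order** lists set 1 from n down to 1, then set 2 in the same way, and so on. A stack of cards is **sorted** if it follows this order from the top down. A run in a sorted stack takes at most one card from each set. Since n > 8, no such run is complete.

Item t owns the following cards.

- It has two **slots**, the cards of value 3t − 1 in sets 7 and 8.
- It has **tokens** of value 3t − 2. A variable has one, from set 1. A clause has three, from sets 1, 2 and 3, one for each of its literals.

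The task is laid out as follows, with an example in Figure 1.

**Literal piles:** Each variable has two sorted piles, one for each of its literals. The pile of a literal has one of the variable's slots at the bottom. Above it are the clause tokens for the occurrences of that literal.

**Clause piles:** Each slot of a clause is a pile by itself.

**Foundation pile:** This holds only the card of value n from set 1.

**Deck:** This holds the d cards of set 1 with values 3N + 1, …, n − 1. Arrange them so that those dealt to the foundation are n − 1, n − 2, … in turn, and the others come out in increasing order.

**Big pile:** All cards not yet mentioned form a sorted stack, the **reserve**. The variable tokens lie on top of it in any order.

| Piles | Cards, from bottom to top |
|---|---|
| $x_1$ and $\neg x_1$ | $(2_7,\ 10_1)$ and $(2_8,\ 13_1)$ |
| $x_2$ and $\neg x_2$ | $(5_7,\ 10_2,\ 13_2)$ and $(5_8)$ |
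| $x_3$ and $\neg x_3$ | $(8_7,\ 13_3)$ and $(8_8,\ 10_3)$ |
| First clause | $(11_7)$ and $(11_8)$ |
| Second clause | $(14_7)$ and $(14_8)$ |
| Foundation | $(16_1)$ |
| Big pile | $(\text{reserve},\ 1_1,\ 4_1,\ 7_1)$ |

*Figure 1. The task for $(x_1\vee x_2\vee\neg x_3)\wedge(\neg x_1\vee x_2\vee x_3)$ with d = 0. Subscripts name the sets.*

The construction takes time polynomial in N + d. We show that the task can be won exactly when the formula is satisfiable.

**Suppose the formula has a satisfying assignment.** Move every token in the pile of a false literal onto a free slot of its clause. There is room, since no clause has three false literals. Every variable now has an exposed slot, so move the variable tokens onto these slots. Then deal out the deck.

The foundation now holds an initial segment of the clearing order. Every other pile is sorted, because the dealt cards precede all remaining cards and tokens precede slots. Hence the next card in the clearing order is always on top of a pile. Move the cards to the foundation in that order. Each completed set is removed and leaves the foundation empty for the next. This wins in at most 2N + d + 8n ≤ 9n actions.

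**Conversely, suppose there is a winning plan.** Consider the play until the reserve is first uncovered. The top card of the reserve has value 3N, so it forms no run with the token on it, and the reserve stays in place. The reserve contains every card of value 3, 6, …, 3N but no complete run. Nothing can therefore be removed during this period, so a winning plan does eventually uncover the reserve.

During this period a slot could move only to an empty pile, since every card of the next value is in the reserve. The foundation's bottom card also needs an empty pile. No pile starts empty, so no bottom card moves and no pile becomes empty. It follows that a token can move only onto a slot of its own item, because the other cards of that value are in the reserve.

When the reserve is uncovered, each variable token therefore lies directly on one of its variable's slots. Make the literal belonging to that slot false. This defines a truth assignment. Every token that began in the pile of a false literal has left it, and so lies directly on a slot of its clause. A clause has only two slots, so at most two of its literals are false. The assignment satisfies the formula.

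This proves result 1. Satisfiable formulas give wins within 9n actions, and unsatisfiable formulas give no win at all. Since 9n ≤ 64n² − 72n + 8 for n ≥ 2, result 2 follows as well. ∎

The width does not depend on d. If deck height is instead measured in full rounds of dealing, the same proof applies with dw cards in the deck.

## Proof: Shortest winning plans can be exponentially long

Let k ≥ 2, m = 2k + 1 and n = m + 1. The task has no deck, two empty **spare piles** D and E, and three **pegs**, listed from bottom to top:

- A: a reserve, then ♠m, ♦(m − 1), ♣(m − 2), …, ♦2, ♣1.
- B: ♣m, ♠(m − 1), ♠(m − 2), …, ♠1.
- C: ♥m, ♥(m − 1), …, ♥1.

From the top down, the reserve consists of ♥n, ♠n, then ♦1, ♣2, ♦3, …, ♦m, ♣n, ♦n, and then the four remaining sets, each from n down to 1. Cards outside the reserve are **live**. There are three live cards of each value from 1 to m.

**The task can be won.** Call a state *tidy* if the spares are empty and the live cards on each peg have values m, …, 1. We claim that, for 0 ≤ r < m, we can pass between any two tidy states that differ only in the places of live cards of value at most r.

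The case r = 0 is trivial. For the inductive step it suffices to exchange two cards x and y of value r, since smaller cards can be rearranged before and afterwards. Arrange the smaller spades on x and the smaller hearts on y. Either card can now be transferred together with the run on it: park the run on E, move the card, and put the run back. Transfer x to D, then y to the old place of x, then x to the old place of y. This proves the claim.

Use the claim to gather the live spades on A and the live hearts on C. Move the spade run to D, the heart run onto ♥n, and the spade run onto ♠n. This removes two sets. Next put ♣1 on C and ♦1 on D. For v = 2, …, n, the cards ♣v and ♦v come to the top of A or B. Put on each the run of its suit and, if v < n, bring the lengthened run back. This removes two more sets. Move the last four sets to an empty pile one card at a time.

**Every winning plan is long.** Take a shortest winning plan. It never moves a whole pile to an empty pile, since without a deck the order of the piles is irrelevant.

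Until ♠m first moves, all cards of value n remain in the covered reserve and nothing is removed. So ♠m must eventually move, and we consider the play before it does. During this period ♣m and ♥m stay in place too. The live cards in each pile have consecutive values, decreasing upward, and on a peg they start at m.

Call the live diamonds ♦2, ♦4, …, ♦2k the **discs**. No two have adjacent values, so a disc always moves alone. We first show:

> (∗) Just before or just after any move of the disc ♦u, the bottom cards of the two spares have values u and u − 1.

Let ♦u move from pile P to pile Q, and look at the moment when it is in the player's hand. Neither P nor Q contains a live card of value at most u. The other three piles contain three live cards of value u − 1 but only two of value u. So one card of value u − 1 is at the bottom of a spare.

If P or Q is empty, it is the other spare, and ♦u is its bottom card before or after the move. Otherwise P and Q both have top value u + 1. Only one live card of value u + 1 is then left to support the two other live cards of value u, so one of those is at the bottom of a spare. This proves (∗).

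By (∗), a disc can enter a spare only as its bottom card. While it is there no other disc can move, again by (∗), because all discs have even values. Its next move is to a peg, since moving a whole pile to an empty one is excluded.

The discs thus make trips from peg to peg, directly or through a spare, while all other discs rest on pegs. Neither the peg of departure nor the peg of arrival holds a smaller disc. Each trip between different pegs is therefore a legal move of Lucas's Tower of Hanoi. Transferring j discs from one peg to another takes at least $2^j-1$ such moves, because the j − 1 smaller discs must be transferred both before the largest first moves and after it last moves.

Before ♠m can move, ♦2k must leave A. At that moment all other discs rest on B or C, so ♦(2k − 2) has made a trip from A to another peg. Before its first such trip, the k − 2 smaller discs were all transferred from A to the third peg. The plan therefore has at least

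$$(2^{k-2}-1)+1=2^{n/2-3}$$

moves, which proves result 3. ∎

For n = 40 this lower bound is 131,072, while the upper bound claimed in [1] is 99,528.
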